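\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hone}{\mathcal{H}^1}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE\bf State and parameter estimation for an uncertain reaction-diffusion equation without setpoint regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear reaction-diffusion equation on the unit interval is considered, with a Neumann input and one measurement taken at the actuated end. The constant diffusion and reaction coefficients $\lambda$ and $k$ are both unknown. The ratio $k/\lambda$ is assumed to exceed a known number $q_0>-\pi^2/4$, which allows all $\lambda,k>0$. An adaptive observer made of one copy of the equation and three scalar differential equations is shown to recover the state asymptotically, for all $\Hone$ initial conditions and all bounded input-output pairs. Both coefficients are recovered whenever the output is not asymptotically stationary. Convergence is exponential if the output oscillates persistently and one gain exceeds an explicit threshold. No estimator can recover the state in this generality if the sensor is moved to any other point, or if $q_0<-\pi^2/4$.
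\end{abstract}

\section{Introduction}
A linear reaction-diffusion process is specified by a diffusion coefficient $\lambda$ and a reaction coefficient $k$. These are seldom known well, and the process is often accessible only at the boundary through which it is fed. Besan\c{c}on, Cristofaro and Ferrante \cite{BCF} studied this configuration with $\lambda$ known and $k>0$ unknown. They point out that the usual Lyapunov design of an adaptive observer requires the estimation error on the whole domain, which is not measured. Their remedy is to take over the input. A proportional-integral compensator brings the output to a setpoint, and $k$ is read from the limit of the integrator state and passed to an observer. The input is then unavailable for other tasks. Moreover, $\lambda$ cannot be found in this way, because the steady state depends only on $k/\lambda$.

We ask whether the regulator is needed at all. Can the observer of \cite{BCF} tune its own coefficients from the boundary error, whatever bounded input the plant happens to receive? We show that it can, even when $\lambda$ is unknown too. The idea is to replace the unavailable integral $\int_0^1e\hat u\,dx$, where $\hat u$ is the observer state and $e$ its error, with the product of the measured error $e(1,t)$ and the \emph{slowest mode} of $\hat u$. The standard Lyapunov functional does not decrease under this replacement, but an explicit correction term restores the argument. The contribution has three parts:
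\begin{itemize}
\item If $k/\lambda>q_0$ for a known $q_0>-\pi^2/4$, and the input and output are bounded, the state estimate converges from all $\Hone$ initial conditions. No excitation and no further bound on the coefficients are required.
\item In the same setting, both coefficients are identified as soon as the output is not asymptotically stationary. One sinusoid is enough, and so are output pulses of a fixed shape separated by longer and longer pauses. Persistent oscillation and an explicit gain condition give exponential convergence.
\item The first statement fails for every estimator if $q_0<-\pi^2/4$, or if the sensor is placed at any other point of the interval.
\end{itemize}

Several earlier designs are close to ours. When the full state is measured, constant coefficients can be estimated online by the methods of \cite{BSDR,SKII,KKC}. A diffusion coefficient is estimated from measurements on a subdomain in \cite{RVV}. With boundary measurements, \cite{AGKBL} obtains exponential convergence under persistent excitation for parameters that multiply known signals, and \cite{AAP} treats an uncertain reaction coefficient through backstepping kernels computed by convex optimization. The output feedback designs in \cite{SKbook} handle uncertain coefficients through a canonical form with functional parameters, and aim at regulation. An unknown diffusion coefficient is estimated from boundary data through a Pad\'e approximation in \cite{MCK}, and through a truncated expansion of the transfer function in \cite{CSN}. We know of no earlier adaptive observer that is proved to converge globally from one boundary measurement, with both coefficients unknown and the bounded input arbitrary.

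Some ingredients are classical. Output error identification under a positive real condition goes back to \cite{Landau}. The sign argument behind our choice of regressor is related to the univalence of Stieltjes transforms in a half-plane \cite{Thale}. Tuning a gain by integrating a squared error is borrowed from adaptive stabilization \cite{BW}. The new elements are a regressor for which the positive real condition holds for all true and estimated parameters, and the dissipation identity of Lemma~\ref{lem:diss}, which allows the estimates to vary in time.

Section~\ref{sec:pb} states the problem. Section~\ref{sec:main} describes and analyzes the estimator, and Section~\ref{sec:joint} proves the joint convergence theorem. The two impossibility results are in Section~\ref{sec:ex}.

\subsection{Notation}
The norms of $\mathcal{L}^2(0,1)$ and of square summable sequences are both written $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The Sobolev space of order one on $(0,1)$ is $\Hone$. We set $z^+\coloneqq\max\{z,0\}$ and $\osc_Iy\coloneqq\max_Iy-\min_Iy$. Differential equations and inequalities in time hold almost everywhere.

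\subsection{Preliminaries}
Fix $q_0\in(-\pi^2/4,0]$ and $\omega\in(\sqrt{-q_0},\pi/2)$, and let $\alpha\coloneqq\omega\tan\omega$. If $q_0=0$, every $\alpha>0$ arises in this way. The operator $-\partial_x^2+q_0$ with boundary conditions $\varphi'(0)=0$ and $\varphi'(1)=-\alpha\varphi(1)$ has an orthonormal basis of eigenfunctions $\varphi_n$, $n\geq0$. They are positive multiples of $\cos(\omega_nx)$, where $\omega_n\in(n\pi,n\pi+\pi/2)$ solves $\omega_n\tan\omega_n=\alpha$. In particular $\omega_0=\omega$. The eigenvalues, boundary values and spectral gaps are denoted by
$$
a_n\coloneqq\omega_n^2+q_0,\qquad b_n\coloneqq\varphi_n(1),\qquad d_n\coloneqq a_n-a_0 .
$$
The location of $\omega_n$ gives $\|\cos(\omega_n\,\cdot)\|^2\geq1/2$, and hence
\begin{equation}\label{eq:spec}
\begin{gathered}
0<a_0<\tfrac52,\qquad b_0\neq0,\qquad b_n^2\leq2,\\
d_n\geq\max\{7n^2,a_n/2\}\quad(n\geq1),\qquad \sum_{n\geq0}\frac{b_n^2}{a_n}\leq\frac4{a_0}.
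\end{gathered}
\end{equation}
For a function $f$ of $x$ we write $f_n\coloneqq\int_0^1f\varphi_n\,dx$. The space $\Hone$ is the form domain of the operator. Thus $(\sum a_nf_n^2)^{1/2}$ is an equivalent norm on $\Hone$, and $f(1)=\sum b_nf_n$ for $f\in\Hone$.

Solutions of partial differential equations are weak solutions that are continuous in time with values in $\Hone$. A solution is complete if it is defined for all $t\geq0$. Excitation is expressed through the measured output, as follows.

\begin{definition}\label{def:exc}
A continuous function $y\colon[0,\infty)\to\R$ is
\begin{itemize}
\item asymptotically stationary if $\lim_{t\to\infty}\osc_{[t,t+1]}y=0$;
\item persistently oscillating if $\liminf_{t\to\infty}\osc_{[t,t+L]}y>0$ for some $L>0$.
\end{itemize}
\end{definition}

\section{Problem setting}\label{sec:pb}
The plant is that of \cite{BCF}:
\begin{equation}\label{eq:sys}
\begin{aligned}
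u_t(x,t)&=\lambda u_{xx}(x,t)-ku(x,t),\qquad x\in(0,1),\ t>0,\\
u_x(0,t)&=0,\qquad u_x(1,t)=v(t),\qquad y(t)=u(1,t).
\end{aligned}
\end{equation}
The signals $v$ and $y$ are available, but the estimator has no influence on them. The constants $\lambda,k$ and the initial state are unknown.

\begin{assumption}\label{as:par}
One has $\lambda>0$ and $k/\lambda>q_0$, where $q_0\in(-\pi^2/4,0]$ is known.
\end{assumption}
\begin{assumption}\label{as:sig}
One has $u(\cdot,0)\in\Hone$, the input $v$ is measurable, and $v$ and $y$ are bounded on $[0,\infty)$.
\end{assumption}

The bounds on $v$ and $y$ need not be known. The choice $q_0=0$ covers all $\lambda,k>0$, and in that case a cosine expansion shows that $y$ is bounded whenever $v$ is. Negative values of $q_0$ allow unstable plants whose signals are kept bounded by some controller. Our objectives are:
\begin{itemize}
\item to estimate $u$ under these two assumptions alone;
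\item to estimate $\lambda$ and $k$ when the output keeps moving.
\end{itemize}

It is convenient to use the positive parameters
$$
\theta=(\theta_1,\theta_2)=(m,q)\coloneqq\Big(\frac1\lambda,\ \frac k\lambda-q_0\Big),
$$
in terms of which $mu_t=u_{xx}-(q_0+q)u$. Given an estimate $\hat\theta(t)=(\hat m(t),\hat q(t))$, set $\hat\lambda\coloneqq1/\hat m$ and $\hat k\coloneqq(q_0+\hat q)/\hat m$. We keep the observer of \cite{BCF}, with both coefficients replaced by their estimates:
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat u_t(x,t)&=\hat\lambda(t)\hat u_{xx}(x,t)-\hat k(t)\hat u(x,t),\\
\hat u_x(0,t)&=0,\qquad \hat u_x(1,t)=v(t)+\alpha\big(y(t)-\hat u(1,t)\big).
\end{aligned}
\end{equation}
The errors are
$$
e\coloneqq\hat u-u,\qquad E(t)\coloneqq\hat u(1,t)-y(t),\qquad \tilde\theta=(\tilde m,\tilde q)\coloneqq\hat\theta-\theta,
$$
and only $E$ is measured. The derivative of $\frac m2\|e\|^2$ formally contains the terms
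$$
-\tilde m\int_0^1e\hat u_t\,dx-\tilde q\int_0^1e\hat u\,dx,
$$
which an update law cannot cancel without knowing $e$. The second one is the obstruction described in \cite[Section 2]{BCF}.

\section{Main results}\label{sec:main}
\subsection{Structure of the estimator}
Let $w\coloneqq v+\alpha y$, a known bounded signal. Testing \eqref{eq:sys} and \eqref{eq:obs} with $\varphi_n$ gives
\begin{equation}\label{eq:modes}
m\dot u_n=-(a_n+q)u_n+b_nw,\qquad \hat m\dot{\hat u}_n=-(a_n+\hat q)\hat u_n+b_nw .
\end{equation}
The normalized slowest mode of the observer is
\begin{equation}\label{eq:zeta}
\zeta(t)\coloneqq\frac{\hat u_0(t)}{b_0}=\int_0^1\frac{\cos\omega x}{\cos\omega}\,\hat u(x,t)\,dx,
\qquad \dot\zeta=\frac{w-(a_0+\hat q)\zeta}{\hat m}.
\end{equation}
The regressor $\psi=(\psi_1,\psi_2)\coloneqq(\dot\zeta,\zeta)$ is therefore available without differentiating any signal. The estimator consists of \eqref{eq:obs} and
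\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\hat\theta}_i&=\frac1r\,\frac{\hat\theta_i}{1+\hat\theta_i}\,\psi_iE,\qquad i=1,2,\\
\dot r&=|\psi|^2E^2+(N-r)^+,\qquad N\coloneqq\kappa\,(1+\hat m+\hat q)\,|\psi|\,\|\hat u\|,
\end{aligned}
\end{equation}
where $\kappa\geq0$ is a design constant. The initial conditions are arbitrary, subject to
\begin{equation}\label{eq:init}
\hat u(\cdot,0)\in\Hone,\qquad \hat m(0)>0,\qquad\hat q(0)>0,\qquad r(0)>0 .
\end{equation}
The factor $\hat\theta_i/(1+\hat\theta_i)$ keeps the estimates positive. The adaptation gain $1/r$ is nonincreasing, and we will see that its limit is positive. The term $(N-r)^+$ is needed only for stability and exponential convergence. For asymptotic convergence one may take $\kappa=0$.

The following computation motivates the regressor and is not used in the proofs. Freeze $\hat\theta$, fix a frequency $\nu\geq0$, and put $z=q+\mathrm{i}\nu m$ and $\hat z=\hat q+\mathrm{i}\nu\hat m$. By \eqref{eq:modes}, the frequency response from $\tilde\theta\cdot\psi$ to $-E$ is
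$$
\sum_{n\geq0}b_n^2\;\frac{\hat z+a_0}{\hat z+a_n}\cdot\frac1{z+a_n}.
$$
Since $a_0$ is the smallest eigenvalue, the first fraction has phase in $[0,\pi/2)$. The second has phase in $(-\pi/2,0]$, and collocation makes the weights $b_n^2$ nonnegative. The sum therefore has positive real part, however far $\hat\theta$ is from $\theta$.

\subsection{Well-posedness}
Define
$$
B_n\coloneqq|u_n(0)|+|\hat u_n(0)|+\big(1+\sup|w|\big)\frac{|b_n|}{a_n}.
$$
By \eqref{eq:spec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:B}
\sum a_nB_n^2<\infty,\qquad\sum|b_n|B_n<\infty .
\end{equation}
Assumptions~\ref{as:par} and~\ref{as:sig} and conditions \eqref{eq:init} are in force for the rest of this section.

\begin{proposition}\label{prop:wp}
System \eqref{eq:obs}, \eqref{eq:law} has a unique maximal solution. Along it, $|u_n|\leq B_n$ and $|\hat u_n|\leq B_n$ for all $n$. The solution is complete if $(\hat\theta,r)$ stays in a compact subset of $(0,\infty)^3$.
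\end{proposition}
\begin{proof}
Let $\hat\theta\colon[0,T]\to(0,\infty)^2$ be any continuous function. By \eqref{eq:modes}, $|u_n|$ and $|\hat u_n|$ cannot increase while they exceed $|b_n|\sup|w|/a_n$, so they are bounded by $B_n$. By \eqref{eq:B}, the series $\sum\hat u_n\varphi_n$ converges in $\Hone$ uniformly in time, and it is the unique solution of \eqref{eq:obs}.

Take two such functions $\hat\theta,\hat\theta'$ with values in a compact set $\mathcal{K}\subset(0,\infty)^2$. The difference $\delta_n$ of the corresponding observer modes satisfies $\delta_n(0)=0$ and
$$
\Big|\dot\delta_n+\frac{a_n+\hat q}{\hat m}\,\delta_n\Big|\leq C_{\mathcal K}\,a_nB_n|\hat\theta-\hat\theta'| .
$$
Hence $|\delta_n(t)|\leq C'_{\mathcal K}B_n\max_{[0,t]}|\hat\theta-\hat\theta'|$. By \eqref{eq:B} and \eqref{eq:zeta}, the signals $E$, $\psi$ and $\|\hat u\|$ are bounded, causal and Lipschitz functions of such $\hat\theta$ in the supremum norm. The contraction principle, applied to the integral form of \eqref{eq:law}, gives a unique local solution. It also extends a solution by a fixed time step as long as $(\hat\theta,r)$ remains in a given compact subset of $(0,\infty)^3$.
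\end{proof}

From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\theta$, on $q_0,\omega,\kappa,r(0)$, and on upper bounds for $\sup|w|$, $\|u(\cdot,0)\|$, $\|\hat u(\cdot,0)\|$, $\hat\theta_i(0)$ and $1/\hat\theta_i(0)$. Proposition~\ref{prop:wp} gives $\|u\|+\|\hat u\|\leq C$, whatever the behavior of $\hat\theta$.

\subsection{Convergence of the state estimate}
Write $p_n\coloneqq a_n+q$ and $\hat p\coloneqq a_0+\hat q$. For $n\geq1$, introduce
$$
\begin{gathered}
s_n\coloneqq\frac{b_n\zeta-\hat u_n}{d_n},\qquad h_n\coloneqq\tilde m\dot s_n+\tilde qs_n,\qquad j_n\coloneqq me_n+\hat mh_n,\\
\Delta_n\coloneqq\hat mp_n+m\hat p,\qquad \beta_n\coloneqq\frac{d_n}{\Delta_n}\in\Big(0,\frac1{\hat m}\Big).
\end{gathered}
$$
These quantities appear only in the analysis. The sequences $(s_n)$, $(j_n)$ and $(\beta_nj_n)$ are denoted by $s$, $j$ and $\beta j$. The corrected error energy and its dissipation are
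$$
\begin{aligned}
S&\coloneqq\frac m2\|e\|^2+\frac12\sum_{n\geq1}\beta_nj_n^2,\\
D&\coloneqq\sum_{n\geq0}p_ne_n^2+\sum_{n\geq1}\beta_nQ_n,\qquad Q_n\coloneqq mp_ne_n^2+\hat m\hat ph_n^2 .
\end{aligned}
$$

\begin{lemma}\label{lem:diss}
Along the maximal solution, $S$ is locally Lipschitz and
\begin{equation}\label{eq:diss}
\dot S=-(\tilde\theta\cdot\psi)E-D+\mathcal{R},
\end{equation}
where
\begin{equation}\label{eq:rem}
|\mathcal{R}|\leq\frac{|\psi||E|}{r}\,M\,\|\beta j\|,\qquad M\coloneqq\frac{2(1+m+q)}{\cos\omega}\|\hat u\|+\frac12\|j\| .
\end{equation}
Moreover,
\begin{equation}\label{eq:coer}
\|e\|^2\leq\frac D{a_0},\qquad E^2\leq\frac{4D}{a_0},\qquad\|\beta j\|^2\leq\frac D{a_0},\qquad\|j\|\leq C\big(|\tilde\theta|+\|e\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Subtracting the equations in \eqref{eq:modes} gives
$$
m\dot e_n=-p_ne_n-\tilde m\dot{\hat u}_n-\tilde q\hat u_n .
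$$
Since $\hat u_0=b_0\zeta$ and $\hat u_n=b_n\zeta-d_ns_n$ for $n\geq1$, it follows that
\begin{equation}\label{eq:en}
\frac{d}{dt}\Big(\frac m2e_n^2\Big)=-p_ne_n^2-(\tilde\theta\cdot\psi)\,b_ne_n+d_ne_nh_n,
\end{equation}
where the last term is absent for $n=0$. The correction in $S$ is designed to cancel this last term.

Let $n\geq1$. From \eqref{eq:modes} and \eqref{eq:zeta},
\begin{equation}\label{eq:sn}
\hat m\dot s_n=\hat u_n-\hat ps_n .
\end{equation}
Insert this in the definition of $j_n$ and use $\hat m\tilde q-\tilde m\hat p=m\tilde q-\tilde mp_0$ to get
\begin{equation}\label{eq:jn}
\begin{aligned}
j_n&=me_n+\tilde m\hat u_n+(m\tilde q-\tilde mp_0)s_n\\
&=\hat m\hat u_n-mu_n+(m\tilde q-\tilde mp_0)s_n .
\end{aligned}
\end{equation}
Set $R_n\coloneqq\dot{\hat m}(\hat u_n-p_0s_n)+\dot{\hat q}\,ms_n$. We differentiate the second line of \eqref{eq:jn} using \eqref{eq:modes}, and then eliminate $\hat u_n$ using \eqref{eq:sn}:
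$$
\begin{aligned}
\frac{dj_n}{dt}&=-p_ne_n-\tilde q\hat u_n+(\hat m\tilde q-\tilde m\hat p)\dot s_n+R_n\\
&=-p_ne_n-\hat ph_n+R_n .
\end{aligned}
$$
Now $j_n(p_ne_n+\hat ph_n)=Q_n+\Delta_ne_nh_n$ and $\beta_n\Delta_n=d_n$. Therefore
\begin{equation}\label{eq:jn2}
\frac d{dt}\Big(\frac12\beta_nj_n^2\Big)=-\beta_nQ_n-d_ne_nh_n+\beta_nj_n\Big(R_n-\frac{\dot\Delta_n}{2\Delta_n}j_n\Big).
\end{equation}
Adding \eqref{eq:en} and \eqref{eq:jn2} and summing over $n$ gives \eqref{eq:diss}, with $\mathcal R$ equal to the sum of the last terms in \eqref{eq:jn2}. To justify the summation, fix a compact time interval. There, $e_n$, $s_n$, $h_n$, $j_n$ and $R_n$ are bounded by a fixed multiple of $B_n$, while $\beta_n$ and $\dot\Delta_n/\Delta_n$ are bounded uniformly in $n$. By \eqref{eq:B}, all the series converge uniformly.

We turn to the estimates. From \eqref{eq:spec} and $|\zeta|\leq\|\hat u\|/\cos\omega$,
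\begin{equation}\label{eq:sbound}
\|s\|\leq\frac{\sqrt2}{7}\Big(\sum_{n\geq1}n^{-4}\Big)^{1/2}|\zeta|+\frac17\|\hat u\|\leq\frac{2\|\hat u\|}{5\cos\omega}.
\end{equation}
Let $\ell\coloneqq|\psi||E|/r$. By \eqref{eq:law}, $|\dot{\hat\theta}_i|\leq\ell\min\{1,\hat\theta_i\}$. Hence $|\dot\Delta_n|\leq\ell\Delta_n$ and, because $a_0<5/2$,
$$
\|(R_n)\|\leq\ell\big(\|\hat u\|+(a_0+q+m)\|s\|\big)\leq\ell\,\frac{2(1+m+q)}{\cos\omega}\|\hat u\| .
$$
The Cauchy--Schwarz inequality now gives \eqref{eq:rem}.

The first two bounds in \eqref{eq:coer} follow from $\sum a_ne_n^2\leq D$, the identity $E=\sum b_ne_n$ and \eqref{eq:spec}. For the third, the Cauchy--Schwarz inequality gives
$$
j_n^2\leq\Big(\frac m{p_n}+\frac{\hat m}{\hat p}\Big)Q_n=\frac{\Delta_n}{p_n\hat p}\,Q_n,
\qquad\text{so}\qquad
\beta_n^2j_n^2\leq\frac{d_n}{p_n\hat p}\,\beta_nQ_n\leq\frac{\beta_nQ_n}{a_0}.
$$
The fourth follows from the first line of \eqref{eq:jn}, from \eqref{eq:sbound} and from $\|\hat u\|\leq C$.
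\end{proof}

In the first term of \eqref{eq:diss}, the parameter error multiplies known signals, so the update law can cancel it. The remainder $\mathcal R$ is caused by the motion of $\hat\theta$ and will be controlled by $r$. Define
$$
K\coloneqq\frac12|\tilde\theta|^2+\sum_{i=1}^2\Big(\hat\theta_i-\theta_i-\theta_i\log\frac{\hat\theta_i}{\theta_i}\Big),\qquad
V\coloneqq K+\frac Sr,\qquad X\coloneqq|\tilde\theta|^2+\|e\|^2 .
$$
One has $K\geq\frac12|\tilde\theta|^2$, and the sublevel sets of $K$, as a function of $\hat\theta$, are compact in $(0,\infty)^2$. Since $\partial K/\partial\hat\theta_i=\tilde\theta_i(1+\hat\theta_i)/\hat\theta_i$, the law \eqref{eq:law} gives $\dot K=(\tilde\theta\cdot\psi)E/r$. Together with \eqref{eq:diss} and $\dot r\geq0$, this yields
\begin{equation}\label{eq:Vdot}
\dot V\leq\frac{-D+\mathcal R}{r}.
\end{equation}

\begin{proposition}\label{prop:state}
The maximal solution is complete, and $\hat\theta_i$, $1/\hat\theta_i$, $r$, $|\psi|$ and $N$ are bounded by $C$. Furthermore,
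\begin{equation}\label{eq:int}
cX\leq V\leq CX,\qquad \int_0^\infty\big(D+(N-r)^+\big)\,dt\leq C .
\end{equation}
As $t\to\infty$, $V(t)$ has a limit and $e(\cdot,t)\to0$ in $\Hone$.
\end{proposition}
\begin{proof}
Since $\|u\|+\|\hat u\|\leq C$, the last bound in \eqref{eq:coer} gives $M^2\leq C(1+V)$. We apply Young's inequality to \eqref{eq:rem}, using \eqref{eq:coer} and $|\psi|^2E^2\leq\dot r$:
$$
|\mathcal R|\leq\frac D2+\frac{M^2}{2a_0}\,\frac{\dot r}{r^2}.
$$
Then \eqref{eq:Vdot} becomes
\begin{equation}\label{eq:Vglob}
\dot V\leq-\frac D{2r}+C(1+V)\frac{\dot r}{r^3}.
\end{equation}
The integral of $\dot r/r^3$ is at most $1/(2r(0)^2)$, whether or not $r$ is bounded. By Gr\"onwall's inequality, $V\leq C$ on the interval of existence. Integrating \eqref{eq:Vglob} over that interval gives $\int D/r\,dt\leq C$.

The bound on $K$ confines $\hat\theta$ to a compact subset of $(0,\infty)^2$. By \eqref{eq:zeta}, it follows that $|\psi|\leq C$ and $\bar N\coloneqq\sup N\leq C$. Let $\bar r\coloneqq\max\{r,\bar N\}$. The term $(N-r)^+$ vanishes when $r>\bar N$, so
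$$
\frac d{dt}\log\bar r\leq\frac{|\psi|^2E^2}{r}\leq C\,\frac Dr .
$$
Thus $r\leq C$, and the solution is complete by Proposition~\ref{prop:wp}. The integral bound in \eqref{eq:int} follows from $\int D/r\,dt\leq C$ and $(N-r)^+\leq\dot r$. The comparison of $V$ with $X$ follows from the bounds on $\hat\theta$ and $r$, from $\beta_n\leq1/\hat m$ and from $\|j\|^2\leq CX$.

By \eqref{eq:Vglob}, the derivative of the nonnegative function $V$ is bounded above by an integrable function, so $V$ has a limit. Finally, each $e_n$ is square integrable and has a bounded derivative, so $e_n(t)\to0$. Since $a_ne_n^2\leq4a_nB_n^2$, dominated convergence gives $\sum a_ne_n(t)^2\to0$.
\end{proof}

\subsection{Recovery of the coefficients}
The information about $\theta$ in a time window is measured through the slowest mode $u_0(t)$ of the plant. For $t\geq T>0$ and $\vartheta\in\R^2$, let
$$
\mathcal G(t,T,\vartheta)\coloneqq\int_{t-T}^{t+T}\!\!\int_{t-T}^{t+T}\bigg|\int_\tau^{\tau'}\big(\vartheta_1\dot u_0(\sigma)+\vartheta_2u_0(\sigma)\big)\,d\sigma\bigg|^2d\tau\,d\tau' .
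$$
This is a quadratic form in $\vartheta$, and it is nondecreasing in $T$. The first lemma below bounds it in the direction of the parameter error. The second shows that it can degenerate only where the output is nearly constant.

\begin{lemma}\label{lem:upper}
For each $T>0$ there is $C_T>0$ such that
$$
\mathcal G\big(t,T,\tilde\theta(t)\big)\leq C_T\int_{t-T}^{t+T}D(\sigma)\,d\sigma\qquad\text{for all }t\geq T .
$$
\end{lemma}
\begin{proof}
Let $I=[t-T,t+T]$ and $J=(\int_ID)^{1/2}$. By \eqref{eq:modes},
$$
\tilde m\dot u_0+\tilde qu_0+\hat m\dot e_0+\hat pe_0=0 .
$$
On $I$, replace $\hat\theta$ in this identity with the constant $\hat\theta(t)$. The left side changes by $(\hat\theta(t)-\hat\theta)\cdot(\dot{\hat u}_0,\hat u_0)$. This has modulus at most $C_TJ$, because $\dot{\hat u}_0$ and $\hat u_0$ are bounded and $|\dot{\hat\theta}|\leq C|E|\leq C\sqrt D$. Integrating between $\tau,\tau'\in I$ and using $e_0^2\leq D/a_0$, we obtain
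$$
\bigg|\int_\tau^{\tau'}\big(\tilde m(t)\dot u_0+\tilde q(t)u_0\big)\,d\sigma\bigg|\leq C_T\big(|e_0(\tau)|+|e_0(\tau')|+J\big).
$$
It remains to square and integrate over $I\times I$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $t_i\to\infty$ and $\vartheta^i\to\vartheta\neq0$, and suppose that $\mathcal G(t_i,T,\vartheta^i)\to0$ for every $T>0$. Then $\osc_{[t_i,t_i+L]}y\to0$ for every $L>0$. If $\vartheta_2\neq0$, then also $\max_{[t_i,t_i+L]}|y|\to0$.
\end{lemma}
\begin{proof}
Every subsequence satisfies the hypotheses, so it suffices to prove the conclusion along one subsequence. Extend $w$ by zero to negative times. We may assume that $w(t_i+\cdot)$ converges weakly-$*$ in $\mathcal L^\infty(\R)$ to some $w^*$. By variation of constants in \eqref{eq:modes}, $u_n(t_i+\tau)$ converges for each $\tau\in\R$ to
$$
u_n^*(\tau)\coloneqq\frac{b_n}m\int_{-\infty}^\tau\exp\Big(-\frac{p_n}{m}(\tau-\sigma)\Big)w^*(\sigma)\,d\sigma .
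$$
The convergence is locally uniform, because $\dot u_n$ is bounded. By $|u_n|\leq B_n$ and \eqref{eq:B}, $y(t_i+\cdot)$ converges locally uniformly to $y^*\coloneqq\sum b_nu_n^*$.

Passing to the limit in $\mathcal G$ gives $\vartheta_1\dot u_0^*+\vartheta_2u_0^*=0$ on $\R$. A solution of this equation that is bounded on the whole line is constant, and it is zero if $\vartheta_2\neq0$. Since $b_0w^*=m\dot u_0^*+p_0u_0^*$ and $b_0\neq0$, the same is true of $w^*$. It is then true of every $u_n^*$, and of $y^*$.
\end{proof}

\section{Joint estimation of state and coefficients}\label{sec:joint}
We can now state the main theorem. Recall that $X=|\hat\theta-\theta|^2+\|\hat u-u\|^2$, and let
$$
\kappa^\star\coloneqq\frac4{(\omega^2+q_0)\cos\omega}.
$$
This threshold involves neither the unknown coefficients nor the size of the signals.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:par} and~\ref{as:sig} hold. For every $\kappa\geq0$ and all initial conditions \eqref{eq:init}, the estimator \eqref{eq:obs}, \eqref{eq:law} has a unique complete solution, and $(\hat m,\hat q,r)$ stays in a compact subset of $(0,\infty)^3$. Moreover:
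\begin{itemize}
\item[$(i)$] $\hat u(\cdot,t)-u(\cdot,t)\to0$ in $\Hone$, and $\big(\hat k(t)/\hat\lambda(t)-k/\lambda\big)\,y(t)\to0$;
\item[$(ii)$] if $y$ is not asymptotically stationary, then $\hat\lambda(t)\to\lambda$ and $\hat k(t)\to k$;
\item[$(iii)$] if $\kappa>\kappa^\star$, then $X(t)\leq CX(0)$ for all $t\geq0$, where $C$ depends only on the quantities listed after Proposition~\ref{prop:wp};
\item[$(iv)$] if $\kappa>\kappa^\star$ and $y$ is persistently oscillating, then $|\hat\lambda-\lambda|+|\hat k-k|+\|\hat u-u\|$ decays exponentially, with constants that may depend on the solution.
\end{itemize}
\end{theorem}
\begin{proof}
Existence, boundedness and convergence of the state estimate are contained in Propositions~\ref{prop:wp} and~\ref{prop:state}. We prove the remaining claims in three steps.

\emph{Step 1: convergence of the parameters.} By Lemma~\ref{lem:upper} and \eqref{eq:int}, $\mathcal G(t,T,\tilde\theta(t))\to0$ as $t\to\infty$, for every $T$. Lemma~\ref{lem:limit} therefore applies to any sequence $t_i\to\infty$ along which $\tilde\theta(t_i)$ has a nonzero limit.

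Suppose that $|\tilde q(t_i)y(t_i)|\geq\delta>0$ for some $t_i\to\infty$. Since $y$ and $\tilde\theta$ are bounded, we may assume that $\tilde\theta(t_i)\to\vartheta$ with $\vartheta_2\neq0$. Lemma~\ref{lem:limit} gives $y(t_i)\to0$, a contradiction. As $\tilde q=\hat k/\hat\lambda-k/\lambda$, this proves $(i)$.

If $y$ is not asymptotically stationary, choose $t_i\to\infty$ such that $\osc_{[t_i,t_i+1]}y\geq\delta>0$ and $\tilde\theta(t_i)$ converges. The limit is zero by Lemma~\ref{lem:limit}. Hence $X(t_i)\to0$, and $V(t_i)\to0$ by \eqref{eq:int}. Since $V$ has a limit, $V(t)\to0$. This proves $(ii)$.

\emph{Step 2: stability.} Let $\kappa>\kappa^\star$ and $g\coloneqq(N-r)^+$. By Proposition~\ref{prop:state}, $g\leq C$ and $\int_0^\infty g\leq C$. Comparing the definitions of $M$ and $N$, and using $\|j\|\leq C\sqrt X$, we find
$$
|\psi|M\leq\frac{2N}{\kappa\cos\omega}+C\sqrt X,\qquad\frac Nr\leq1+\frac g{r(0)} .
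$$
By \eqref{eq:coer} and $\|\beta j\|\leq\|j\|/\hat m\leq C\sqrt V$, the product $|E|\,\|\beta j\|$ is bounded both by $2D/a_0$ and by $C\sqrt{DV}$. Thus \eqref{eq:rem} gives
$$
|\mathcal R|\leq\Big(\frac{\kappa^\star}\kappa+C\sqrt X\Big)D+Cg\sqrt{DV}.
$$
Apply Young's inequality to the last term and use $g^2\leq Cg$. By \eqref{eq:Vdot}, there is $X^\star>0$, depending on the same quantities as $C$, such that
\begin{equation}\label{eq:Vloc}
\dot V\leq-cD+CgV\qquad\text{whenever }X\leq X^\star .
\end{equation}
Gr\"onwall's inequality and \eqref{eq:int} provide $C_1\geq1$ such that $X(t)\leq C_1X(0)$ as long as $X\leq X^\star$ on $[0,t]$. If $C_1X(0)<X^\star$, this bound holds for all $t$ by continuity. Otherwise $X(t)\leq C\leq(CC_1/X^\star)X(0)$. This proves $(iii)$.

\emph{Step 3: exponential convergence.} Let $y$ also be persistently oscillating. We claim that, for some $T>0$,
\begin{equation}\label{eq:PE}
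\mathcal G(t,T,\vartheta)\geq\frac{|\vartheta|^2}T\qquad\text{for all }t\geq T\text{ and }\vartheta\in\R^2 .
\end{equation}
If not, there are $t_i\geq i$ and unit vectors $\vartheta^i$ with $\mathcal G(t_i,i,\vartheta^i)<1/i$. A subsequence of $\vartheta^i$ converges to a unit vector. Since $\mathcal G$ is nondecreasing in $T$, Lemma~\ref{lem:limit} applies and contradicts persistent oscillation.

A persistently oscillating signal is not asymptotically stationary. By Step~1, $X\leq X^\star$ after some time $t_0$. With $C$ as in \eqref{eq:Vloc}, let
$$
U(t)\coloneqq V(t)\exp\Big(C\int_t^\infty g\Big).
$$
Then $U$ is comparable to $X$, and $\dot U\leq-cD$ on $[t_0,\infty)$. By \eqref{eq:PE}, Lemma~\ref{lem:upper} and $\|e\|^2\leq D/a_0$, there is $C'>0$ with
$$
U(\tau)\leq C'\Big(D(\tau)+\int_{\tau-T}^{\tau+T}D\Big)\qquad\text{for }\tau\geq T .
$$
For $t\geq t_0$, integrate this over $\tau\in[t+T,t+2T]$. Since $U$ is nonincreasing on $[t_0,\infty)$,
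$$
T\,U(t+3T)\leq C'(1+T)\int_t^{t+3T}D\leq C''\big(U(t)-U(t+3T)\big).
$$
Thus $U(t+3T)\leq\frac{C''}{C''+T}U(t)$, and $X$ decays exponentially. The map $\hat\theta\mapsto(\hat\lambda,\hat k)$ is Lipschitz on compact subsets of $(0,\infty)^2$, so $(iv)$ follows.
\end{proof}

Some hypothesis is needed in $(ii)$, since a steady state reveals only $k/\lambda$. In the setting of \cite{BCF}, where $\lambda$ is known, a weaker one suffices.

\begin{corollary}\label{cor:known}
Let Assumptions~\ref{as:par} and~\ref{as:sig} hold with $\lambda$ known. Run the estimator with $\hat m(0)=1/\lambda$ and $\psi\coloneqq(0,\zeta)$. Then Theorem~\ref{th:main} remains valid, and $\hat k(t)\to k$ whenever $y(t)$ does not tend to zero. The conclusion of $(iv)$ holds if $\kappa>\kappa^\star$ and $\liminf_{t\to\infty}\max_{[t,t+L]}|y|>0$ for some $L>0$.
\end{corollary}
\begin{proof}
Now $\tilde m\equiv0$, so the identity $\tilde\theta\cdot\psi=\tilde m\dot\zeta+\tilde q\zeta$ used in \eqref{eq:en} still holds, and all estimates are unchanged. In Steps~1 and~3, and in particular in \eqref{eq:PE}, only vectors with $\vartheta_1=0$ are needed. For these, the second conclusion of Lemma~\ref{lem:limit} can be used in place of the first.
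\end{proof}

Any bounded input for which $y$ tends to a nonzero setpoint satisfies the last condition on $y$. Setpoint regulation is thus one admissible experiment among many.

The proof uses little about the interval, and it extends to any dimension. Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $\nu_1$ be the first positive Neumann eigenvalue of $-\Delta$ on $\Omega$. Consider
\begin{equation}\label{eq:multi}
u_t=\lambda\Delta u-ku\ \text{ in }\Omega,\qquad\partial_{\mathbf n}u=v\,\mathbf 1_\Gamma\ \text{ on }\partial\Omega,\qquad y=\int_\Gamma u .
\end{equation}
The observer is a copy of \eqref{eq:multi} with coefficients $\hat\lambda,\hat k$ and input $v-\alpha E$, where $E\coloneqq\int_\Gamma\hat u-y$. Let $(a_n,\varphi_n)$ be the ordered, orthonormal eigenpairs of the form $\int_\Omega|\nabla f|^2+\alpha(\int_\Gamma f)^2$ on $\Hone(\Omega)$. Set $b_n\coloneqq\int_\Gamma\varphi_n$ and $\zeta\coloneqq\hat u_0/b_0$, and keep \eqref{eq:law}.

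\begin{corollary}\label{cor:multi}
Let Assumptions~\ref{as:par} and~\ref{as:sig} hold for \eqref{eq:multi} with $q_0=0$, and let $0<\alpha<\nu_1|\Omega|/|\Gamma|^2$. Then Theorem~\ref{th:main} and Corollary~\ref{cor:known} hold for \eqref{eq:multi}, with a finite $\kappa^\star$ that depends only on $\Omega$, $\Gamma$ and $\alpha$.
\end{corollary}
\begin{proof}
The form vanishes only at $f=0$, so $a_0>0$. The min-max principle gives $a_0\leq\alpha|\Gamma|^2/|\Omega|<\nu_1\leq a_1$, and hence $d_n\geq(1-a_0/\nu_1)a_n$ for $n\geq1$. If $b_0$ were zero, $\varphi_0$ would be a Neumann eigenfunction with eigenvalue in $(0,\nu_1)$, which is impossible. Since the form dominates $\alpha(\int_\Gamma f)^2$, one has $\sum b_n^2/a_n\leq1/\alpha$. These facts replace \eqref{eq:spec}, and the modal equations \eqref{eq:modes} are unchanged. The proofs therefore carry over. Only the numerical constants in \eqref{eq:sbound}, in the definition of $M$ and in the bound for $E^2$ change, and the new ones depend only on $\Omega$, $\Gamma$ and $\alpha$. Together with $a_0$, they determine $\kappa^\star$ in Step~2.
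\end{proof}

\section{Two examples and the limits of estimation}\label{sec:ex}
We return to the interval. Call two solutions of the plant equation \emph{confounded} if they have the same bounded input and the same bounded measurement for all $t\geq0$, but their difference does not tend to zero in $\mathcal L^2(0,1)$. An estimator of any structure returns the same estimate for both, so it fails to recover the state of at least one.

\begin{proposition}\label{prop:sharp}
Smooth confounded solutions, belonging to different pairs $(\lambda,k)$, exist in each of the following cases:
\begin{itemize}
\item[$(a)$] all $\lambda,k>0$ are allowed, and the measurement is $u(x_0,t)$ for some fixed $x_0\in[0,1)$;
\item[$(b)$] the measurement is $u(1,t)$, the coefficient $\lambda>0$ is known, and all $k$ with $k/\lambda>q_0$ are allowed, where $q_0<-\pi^2/4$.
\end{itemize}
\end{proposition}
\begin{proof}
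$(a)$ On the sector $\Sigma\coloneqq\{\mu\in\mathbb C:0<\arg\mu<\pi/4\}$, let
$$
\Phi_\mu(x)\coloneqq\frac{\cosh\mu x}{\mu\sinh\mu},\qquad F(\mu)\coloneqq\Phi_\mu(x_0).
$$
Put $\mu_R=R\exp(\mathrm{i}\pi/8)$. As $R\to\infty$, the functions $z\mapsto F(\mu_R+z)/F(\mu_R)$ converge to $\exp(-(1-x_0)z)$, uniformly on the disc $|z|<4\pi/(1-x_0)$. On this disc the limit is neither constant nor injective. The translate of the disc by $\mu_R$ lies in $\Sigma$ for large $R$. By Hurwitz's theorem, $F$ is not injective on $\Sigma$.

Choose $\mu_1\neq\mu_2$ in $\Sigma$ with $F(\mu_1)=F(\mu_2)$. Their squares are distinct and lie in the open first quadrant. Hence $\mu_l^2=(k_l+\mathrm{i})/\lambda_l$, $l=1,2$, for two distinct pairs of positive numbers $(\lambda_l,k_l)$. The functions
$$
u^{(l)}(x,t)\coloneqq\operatorname{Re}\big(\exp(\mathrm{i}t)\,\Phi_{\mu_l}(x)\big)
$$
solve the plant equation with these coefficients and with $v(t)=\cos t$, and they agree at $x_0$. The profiles $\Phi_{\mu_1}$ and $\Phi_{\mu_2}$ differ, because they are nonzero and satisfy $\Phi_\mu''=\mu^2\Phi_\mu$. So $u^{(1)}-u^{(2)}$ is periodic in time and not identically zero.

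$(b)$ Choose $\nu\in(\pi/2,\pi)$ with $-\nu^2>q_0$. Then $-\nu\tan\nu>0$, so there is $\mu>0$ with $\mu\tanh\mu=-\nu\tan\nu$. The functions
$$
\frac{\cos\nu x}{\cos\nu}\qquad\text{and}\qquad\frac{\cosh\mu x}{\cosh\mu}
$$
are distinct steady states, for $k=-\lambda\nu^2$ and $k=\lambda\mu^2$ respectively. Both have $y=1$ and $v=\mu\tanh\mu$.
\end{proof}

In case $(a)$ the common measurement is a nonzero sinusoid, since $F$ has no zero in $\Sigma$. Persistent oscillation therefore does not make up for the loss of collocation.

\section{Conclusions and extensions}
The obstruction to adaptive observer design noted in \cite{BCF} can be removed by correcting the Lyapunov functional. With the slowest observer mode as regressor, the boundary error is enough to tune both coefficients. For bounded signals and $k/\lambda>q_0>-\pi^2/4$, the state is always recovered, and the coefficients are recovered whenever the output is not asymptotically stationary. On the interval, state recovery in this generality is impossible for any other sensor position, and for any $q_0<-\pi^2/4$.

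The borderline value $q_0=-\pi^2/4$ is not covered, and the exponential rate in Theorem~\ref{th:main} is obtained by compactness and is not explicit. The measurements are assumed exact. Under persistent noise $r$ may grow without bound, so a practical implementation would need a modified gain law, which we have not analyzed.

\end{document}
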